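# A Short Proof of Finite Termination for Tseng's Relaxation Method, with a Correction to the Choice of Initial Tableau

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained analysis of Tseng's relaxation method for linear programs with bounded variables, under his assumptions of feasibility and unique subproblem multipliers. We show that the method terminates finitely if ε(1−δ) is bounded away from 0, his priority rule is used, and each iteration starts from a tableau in which no movable variable at a bound is basic. The final solution is feasible, is within O(ε) of the optimal cost, and is optimal for small ε. The condition on the tableau always holds for the standard starting tableau. It is absent from Tseng's 1988 report, and a two-variable example shows that the termination theorem is false without it. The main step of the proof is to subtract two iterates that have the same painting.

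KEYWORDS: Linear programming, dual ascent, painted index algorithm, finite termination.

## 1. Introduction

We study the linear program

$$\text{minimize } a^Tx \quad\text{subject to}\quad Ex=f,\quad Dx=b,\quad l\le x\le c, \tag{P}$$

where E is n×m, D is (n′−n)×m, 1 ≤ n ≤ n′, and all data are real. Dualizing Ex = f gives the dual functional

$$q(p)=\min_{x\in X}L(x,p),\qquad L(x,p)=a^Tx+p^T(f-Ex), \tag{1}$$

where X = {x | Dx = b, l ≤ x ≤ c}. We keep the two standing assumptions of Tseng [1].

**Assumption A:** (P) has a feasible point.

**Assumption B:** For every p, the constraints Dx = b in (1) have exactly one optimal multiplier, denoted φ(p).

Let V be the optimal cost of (P). The function q is a minimum of finitely many affine functions, one for each vertex of X, and q ≤ V.

The relaxation method of [1], later published in [2], extends a method of Tseng and Bertsekas [3]. Each iteration pivots as in Rockafellar's painted index algorithm [4] until it can either increase q (a *dual ascent step*) or reduce the violation of Ex = f (a *primal rectification step*). The main theorem of [1] is its Proposition 6 together with the accuracy statements of its §2. It asserts finite termination at a feasible point that is O(ε)-optimal, and optimal for small ε.

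That theorem needs one correction. The report lets an iteration start from any tableau in which the selected row index is basic, and with this much freedom the method can run forever (§7). We prove termination under a condition on the initial tableau. The tableau recommended in [1] always satisfies it, and any other can be made to satisfy it by fewer than n′ pivots. Nothing else is added to the hypotheses. Finiteness of each iteration, finiteness of the number of ascents, and both accuracy statements are proved for arbitrary initial tableaus.

The proof in [1] is the only earlier one known to us. Its three appendices derive the accuracy and ascent estimates from explicit formulas for q and its directional derivatives. It quotes finiteness of the pivoting from [4], and finiteness of the rectification steps from [3, Proposition 3]. We quote neither result, and use only linear programming duality and elementary facts about polyhedra. Two observations shorten the argument.

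* The ascent test is a minimum over a box that contains the solutions of all nearby subproblems. This gives the ascent estimate without differentiating q.
* If a painting recurs between two ascents, the difference of the two iterates is an improving direction that moves no variable off a bound. The priority rule must then have selected a direction of the same kind.

The second observation also bounds the number of consecutive rectification steps in terms of m and n alone.

The division of the proof into ascents and rectifications, and the constants in Propositions 1 and 2, are Tseng's. The anticycling argument in Appendix B is Bland's [5]. Forcing termination by steps that reduce the number of variables strictly between their bounds is a classical device: see Johnson [6], arc discrimination in [4], and the support circuit steps of [7]. Our example is in the spirit of those in [8] and [6]. All comparisons refer to the report [1]. We have not examined the proof in [3] or the full text of [2].

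In §2 and §3 we prove the accuracy and ascent estimates. In §4 and §5 we describe the method and verify its steps. The main result is in §6, the example is in §7, and §8 concludes.

## 2. (ε,δ)-Complementary Slackness

For τ ∈ ℝᵐ and ε ≥ 0, let $B_\varepsilon(\tau)$ be the box of all x with l ≤ x ≤ c such that

$$x_j=l_j\ \text{ if }\ \tau_j<a_j-\varepsilon,\qquad x_j=c_j\ \text{ if }\ \tau_j>a_j+\varepsilon .$$

There are at most $3^m$ such boxes, and clearly

$$\|t-\tau\|_\infty\le\varepsilon\quad\Longrightarrow\quad B_0(t)\subseteq B_\varepsilon(\tau). \tag{2}$$

The complementary slackness theorem for (1) says that, for x ∈ X,

$$x\in B_0(E^Tp+D^T\eta)\iff x\text{ minimizes }L(\cdot,p)\text{ over }X\text{ and }\eta=\phi(p). \tag{3}$$

Put $t(p)=E^Tp+D^T\phi(p)$, and let ε > 0 and δ ∈ [0,1). As in [1], x and (p,η) satisfy *(ε,δ)-complementary slackness*, or (ε,δ)-CS, if

$$x\in B_\varepsilon(\tau),\qquad Dx=b,\qquad \|\tau-t(p)\|_\infty\le\varepsilon\delta,\qquad\text{where }\tau=E^Tp+D^T\eta .$$

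By (2) and (3), such x and η exist for every p. We abbreviate $B_\varepsilon(\tau)$ to B.

Let $W=\sum_j(c_j-l_j)$. Let Δ be the least positive value of $a^Tx-V$ at a vertex of the feasible set of (P), with Δ = ∞ if there is none.

**Proposition 1** If x and (p,η) satisfy (ε,δ)-CS, then 0 ≤ L(x,p) − q(p) ≤ εW. If also Ex = f, then

$$0\le a^Tx-V\le a^Tx-q(p)\le\varepsilon W, \tag{4}$$

and x is optimal whenever εW < Δ.

**Proof:** For x′ ∈ X we have D(x−x′) = 0, so

$$L(x,p)-L(x',p)=\sum_j(a_j-\tau_j)(x_j-x'_j).$$

The jth term is nonpositive if $|a_j-\tau_j|>\varepsilon$, and is at most $\varepsilon(c_j-l_j)$ otherwise. This proves the first claim, and (4) follows.

The feasible points in B form a face of the feasible polytope, and (4) applies to each of them. If εW < Δ, every vertex of this face is therefore optimal, and hence so is x. Q.E.D.

## 3. Estimating the Gain of a Dual Ascent

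The map t is affine on each of finitely many polyhedra that cover ℝⁿ (Appendix A). So for fixed u its one-sided directional derivative t′(p;u) takes finitely many values. With $\theta(u)=\max_p\|t'(p;u)\|_\infty$, which is the constant θ(u) of [1], we have

$$\|t(p+\lambda u)-t(p)\|_\infty\le\lambda\,\theta(u)\qquad(\lambda\ge0). \tag{5}$$

For $(u,\pi)\in\mathbb R^n\times\mathbb R^{n'-n}$ define

$$C(B;u,\pi)=\min_{x'\in B}\ \{u^T(f-Ex')+\pi^T(b-Dx')\}. \tag{6}$$

Minimizing one coordinate at a time shows that this is the quantity $C^\varepsilon(p,\eta;u,\pi)$ of [1, (15)].

**Proposition 2** Let x and (p,η) satisfy (ε,δ)-CS, and suppose that C = C(B;u,π) > 0. Then θ(u) > 0, and q(p+λu) attains its maximum over λ > 0. Every maximizer $\lambda^*$ is at least $\lambda_0=\varepsilon(1-\delta)/\theta(u)$, and

$$q(p+\lambda u)\ge q(p)+\lambda_0C\qquad\text{for all }\lambda\in[\lambda_0,\lambda^*].$$

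**Proof:** Let 0 ≤ β < λ with λθ(u) ≤ ε(1−δ), and let x′ minimize L(·, p+λu) over X. By (5), $\|t(p+\lambda u)-\tau\|_\infty\le\varepsilon$. Hence x′ ∈ B by (3) and (2). Since Dx′ = b, (6) gives

$$q(p+\lambda u)=L(x',p+\beta u)+(\lambda-\beta)\,u^T(f-Ex')\ \ge\ q(p+\beta u)+(\lambda-\beta)C .$$

If θ(u) = 0, this holds for arbitrarily large λ and contradicts q ≤ V. So θ(u) > 0, and along the ray q increases at rate at least C on [0,λ₀]. Being piecewise linear and bounded above, q attains its maximum on the ray. Being concave, it is nondecreasing up to any maximizer. Q.E.D.

## 4. Tucker Tableaus and Paintings

Consider the homogeneous system

$$w=Ez,\qquad y=Dz, \tag{7}$$

and index the components of ξ = (w,y,z) by 1,…,n′+m. A *basis* is a set of n′ indexes whose columns in the coefficient matrix of (7) are linearly independent. Its *Tucker tableau* $(\alpha_{hk})$ rewrites (7) as

$$\xi_h=\sum_{k\text{ nonbasic}}\alpha_{hk}\,\xi_k\qquad(h\text{ basic}). \tag{8}$$

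A *pivot* on a nonzero entry $\alpha_{hr}$ replaces h by r in the basis. The *standard tableau* is (7) itself, with basis {1,…,n′}.

Let x and (p,η) satisfy (ε,δ)-CS, and let d = Ex − f be the vector of *deficits*. We attach to each index k a cone $K_k\subseteq\mathbb R$ of permitted changes:

* for i ≤ n, $K_i$ consists of the nonnegative multiples of $-d_i$;
* for n < k ≤ n′, $K_k=\{0\}$;
* $K_{n'+j}$ consists of the directions in which $x_j$ can move slightly without x leaving B.

Let K be the product of these cones. An index is *green*, *black*, *white* or *red* according as its cone is ℝ, [0,∞), (−∞,0] or {0}. This is the painting used in [1]. We call a black or white index of the form n′+j a *bound index*. It belongs to a variable that is at a bound and is permitted to leave it.

Fix a basic index s ≤ n with $d_s\ne0$, called the *lever*. As in [1], we treat the case $d_s<0$. If $d_s>0$, one reverses the signs of the sth equation of Ex = f and of $p_s$ for the duration of the iteration.

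Call a nonbasic index r *eligible* if $\alpha_{sr}\zeta>0$ for some $\zeta\in K_r$. Given an eligible r, say that a basic index h ≠ s *blocks* if $\alpha_{hr}K_r\not\subseteq K_h$. These are the failures of the row and column compatibility tests in [1, Figures 2 and 1]. A red index is never eligible, and a green index never blocks.

The *direction* of an eligible r is the solution $\xi^*=(w^*,y^*,z^*)$ of (7) with $\xi^*_r=\operatorname{sign}\alpha_{sr}$ and all other nonbasic components zero. By the definitions,

$$\xi^*_s>0,\qquad\text{and}\qquad \xi^*_k\in K_k\ \text{ for every index }k\text{ that does not block.} \tag{9}$$

**Proposition 3** If ξ solves (7) and $\xi_s>0$, then every tableau in which s is basic has a nonbasic index k with $\alpha_{sk}\xi_k>0$. If moreover $\xi_k\in K_k$, then k is eligible.

**Proof:** For h = s the sum in (8) is positive, so one of its terms is positive. The second claim is the definition of eligibility. Q.E.D.

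## 5. The Relaxation Iteration

The method starts from any x and (p,η) satisfying (ε,δ)-CS, and repeats the following iteration until d = 0.

**Step 0** Choose s with $d_s\neq0$ and paint the indexes. Choose an initial tableau in which s is basic, and a strict priority order on the other indexes. The painting and the order stay fixed during the iteration.

**Step 1.1** (Dual ascent check) Let $(u,\pi)\in\mathbb R^{n'}$ have component 1 at s, component $-\alpha_{sk}$ at each nonbasic k ≤ n′, and 0 elsewhere. If C(B;u,π) > 0, go to Step 2.

**Step 1.2** (Primal rectification check) Let r be the eligible index of highest priority. If no index blocks, go to Step 3. Otherwise pivot on $\alpha_{hr}$, where h is the blocking index of highest priority, and return to Step 1.1.

**Step 2** (Dual ascent step) With the notation of Proposition 2, replace p by p+λu for any $\lambda\in[\lambda_0,\lambda^*]$. Choose any x and η satisfying (ε,δ)-CS with the new p, and exit.

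**Step 3** (Primal rectification step) Let $(w^*,y^*,z^*)$ be the direction of r. Let μ be the largest number such that $x+\mu z^*\in B$ and each $d_i+\mu w^*_i$ lies between $d_i$ and 0. Replace x by $x+\mu z^*$, and exit.

In [1] the lever also takes part in the column test, with lowest priority. It fails that test only when r is green, and it is then selected only if no other index blocks. A pivot on $\alpha_{sr}$ at that point gives a compatible column representing a positive multiple of $\xi^*$, and hence the same rectification step. We have omitted this redundant pivot.

### Validity of the Iteration

**Proposition 4** For any initial tableau and any priority order, the iteration is well defined, is finite, and preserves (ε,δ)-CS. In Step 3 we have 0 < μ < ∞, so $|d_s|$ strictly decreases.

**Proof:** We first show that Step 1.2 finds an eligible index. Let x′ ∈ B and put ζ = (−d, 0, x′−x), which lies in K. Row s of (8), applied to the solution of (7) with z = x′−x, gives

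$$u^T(f-Ex')+\pi^T(b-Dx')=-d_s-\sum_{k\text{ nonbasic}}\alpha_{sk}\zeta_k .$$

If no index is eligible, the right side is at least $-d_s>0$ for every x′ ∈ B. Step 1.1 then sends the iteration to Step 2.

The number of pivots is finite by Bland's argument, given in Appendix B. Step 2 is well defined by Proposition 2.

In Step 3, (9) gives $\xi^*\in K$. Thus $Dz^*=0$, and all small μ > 0 meet the requirements of the step. Since $w^*_s>0$, there is a largest such μ. Q.E.D.

## 6. Finite Convergence

We impose two conditions on the choices in Step 0.

**Priority condition:** The green indexes, and the black and white indexes in {1,…,n} other than s, have higher priority than all bound indexes.

**Tableau condition:** No bound index is basic in the initial tableau.

The first condition is implied by the priority rule of [1, Proposition 4]. The second always holds for the standard tableau.

**Proposition 5** Under these two conditions, with ε and δ fixed, at most $n(m+n)3^m$ consecutive iterations end in Step 3.

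**Proof:** Take any finite sequence of consecutive iterations ending in Step 3. Throughout it B is fixed and each deficit moves monotonically toward 0. Let N be the number of green indexes plus the number of nonzero deficits. We claim that *an iteration decreases N if its painting occurs again later in the sequence.*

Let the iteration start at x with lever s, and let x′ be a later iterate with the same painting. Writing d and d′ for their deficits, put

$$\xi=(d'-d,\ 0,\ x'-x).$$

This vector solves (7), lies in K, and has $\xi_s>0$. It vanishes at every bound index, because the corresponding variable is at the same bound in x and in x′.

By Proposition 3, every tableau of the iteration therefore has an eligible index that is not a bound index. By the priority condition, r is never a bound index. By the tableau condition, it follows that no bound index is ever basic. Hence the final direction $\xi^*\in K$ vanishes at all bound indexes, and Step 3 moves only green variables. The step creates no green index and no nonzero deficit. Since μ is maximal, it takes a green variable to a bound or a nonzero deficit to 0. This proves the claim.

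At most $n3^m$ paintings occur in the sequence. Indeed, each index n′+j has at most three possible colours, and the nonzero deficits keep their signs and form a nonempty set that can only shrink. So at most $n3^m$ iterations are the last with their painting, and the final iteration is one of them. Since 1 ≤ N ≤ m+n at the start of each iteration, fewer than m+n of the other iterations can occur in succession. The bound follows. Q.E.D.

We can now prove the main result.

**Proposition 6** Let Assumptions A and B hold. Let ε > 0 and δ ∈ [0,1) be fixed, or be reset in Step 2 just before x and η are chosen, subject to ε(1−δ) ≥ σ for a constant σ > 0.

(a) The number of dual ascent steps is at most $(V-q(p^0))/(\gamma\sigma)$, where $p^0$ is the initial price vector and γ > 0 depends only on the problem data.

(b) If every iteration satisfies the priority and tableau conditions, the method terminates finitely.

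(c) At termination x is feasible for (P) and satisfies (4) with the final ε. It is optimal if εW < Δ.

**Proof:** There are finitely many boxes B, and the tableaus supply finitely many vectors (u,π). Let γ be the least value of C(B;u,π)/θ(u) over the combinations in which numerator and denominator are both positive, with γ = 1 if there are none. By Proposition 2, each ascent step raises q by at least γε(1−δ) ≥ γσ. Rectification steps leave p unchanged, and q ≤ V. This proves (a).

Part (b) follows from (a) and Propositions 4 and 5. Part (c) follows from Proposition 1, because (ε,δ)-CS is preserved and the method stops only when Ex = f. Q.E.D.

## 7. The Choice of Initial Tableau

We now show that the tableau condition cannot simply be dropped. Let m = 2 and n = n′ = 4, and take

$$a=0,\qquad f=0,\qquad l=(0,0),\qquad c=(1,1),\qquad E=-\begin{bmatrix}2&1\\2&1\\1&2\\1&2\end{bmatrix}.$$

The point x = 0 is feasible, and Assumption B holds trivially. With p = 0, every x ∈ [0,1]² satisfies (ε,δ)-CS for all ε and δ. Start every iteration from the tableau with basis {1,3,5,6}:

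$$w_1=w_2,\qquad w_3=w_4,\qquad z_1=\tfrac13(-2w_2+w_4),\qquad z_2=\tfrac13(w_2-2w_4).$$

Let x = (ρ,0) with 0 < ρ < 1. Then d = −ρ(2,2,1,1), index 5 is green, and all other indexes are black. Choose s = 1. Step 1.1 gives u = (1,−1,0,0) and C = 0. The only eligible index is r = 2, and its direction is

$$w^*=(1,1,0,0),\qquad z^*=(-\tfrac23,\tfrac13).$$

No index blocks. Step 3 takes μ = min{3ρ/2, 3, 2ρ} = 3ρ/2 and moves to (0, ρ/2). By symmetry, the next iteration, with s = 3 and r = 4, moves to (ρ/4, 0). Continuing in this way, the method never terminates.

Priorities never decide anything in this run, so it obeys every priority rule. It contradicts Propositions 4 and 6 of [1] when the initial tableau is arbitrary, as Step 1 of [1] permits. Since no pivot occurs, it also shows that reusing the last tableau of the previous iteration is unsafe.

Any tableau is easily repaired. Suppose that a bound index h is basic. The first n′ columns of the coefficient matrix of (7) span $\mathbb R^{n'}$, so one of them lies outside the span of the basic columns other than h. Exchange h for that index. After at most n′−1 such pivots the tableau condition holds, and s is still basic.

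## 8. Conclusion and Extensions

Under Assumptions A and B and the priority and tableau conditions, the relaxation method has the three properties claimed in [1]: finite termination when ε(1−δ) is bounded away from 0, an O(ε) bound on the cost error, and optimality for small ε.

The proof allows somewhat more freedom than the priority rule of [1], since green indexes need not outrank the indexes 1,…,n. Termination also survives finitely many violations of either condition, because Proposition 5 applies after the last violation. In particular, by Proposition 6(a), an iteration that immediately follows a dual ascent may start from any tableau in which its lever is basic.

## Appendix A

We show that t is affine on each of finitely many polyhedra covering ℝⁿ.

Fix a vertex x of X and write $\tau=E^Tp+D^T\eta$. The condition $x\in B_0(\tau)$ says that $\tau_j\ge a_j$ whenever $x_j>l_j$, and $\tau_j\le a_j$ whenever $x_j<c_j$. It therefore defines a polyhedron of pairs (p,η). For every p some vertex attains the minimum in (1), so by (3) the union of these finitely many polyhedra is the graph of φ.

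Their projections are polyhedra covering ℝⁿ. The restriction of φ to each projection has a convex graph, and is therefore affine. The same then holds for t. Q.E.D.

## Appendix B

We show, following Bland [5], that an iteration makes finitely many pivots.

Otherwise some basis recurs. Let S be the set of indexes that enter the basis during this cycle. These are also the indexes that leave it, so they are neither red nor green. Let k be the member of S with lowest priority.

Take a tableau of the cycle at which k leaves and some r enters, and let $\xi^*$ be the direction of r. Since r is black or white, $K_r$ is the ray generated by $\xi^*_r$. Since k blocks, $\xi^*_k\notin K_k$. No other member j of S blocks, because it has higher priority than k. So $\xi^*_j\in K_j$ for these j, by (9).

Now take a tableau α of the cycle at which k enters. By Proposition 3 it has a nonbasic index j with $\alpha_{sj}\xi^*_j>0$. Since $\xi^*_j\ne0$, either j = r or j was basic in the first tableau. In both cases j ∈ S.

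If j ≠ k, then $\xi^*_j\in K_j$, so j is eligible and would have been preferred to k. If j = k, then $\xi^*_k$ has the sign of $\alpha_{sk}$, and the eligibility of k gives $\xi^*_k\in K_k$. Both cases are contradictions. Q.E.D.
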